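# QUASI-ESTIMATION IN LINEAR REGRESSION: A PROOF BY ONE INTEGRAL AND ONE REFLECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordinsky's quasi-estimator moves the least squares estimate by a multiple of the residual length, with one bit of outside information supplying the sign of the move. His main theorem finds the best direction and multiple for normal errors. It shows that the result is unbiased, is consistent and has smaller quadratic risk than least squares, and it gives the covariance matrix. We prove all of this from one elementary integral and one reflection of the error vector. The proof needs no distribution theory of quadratic forms, and no independence between the estimate and the residuals. It therefore applies, with the same constants, to all spherically symmetric errors of finite variance. For arbitrary errors we give the exact condition for a strict gain, which the original statement omits.

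Key words: least squares, quasi-estimator, quadratic risk, unbiasedness, consistency, spherical symmetry.

## 1 Introduction

Take the linear regression model
$$Y=X\beta+\varepsilon, \tag{1}$$
in which $X$ is a fixed $n\times k$ matrix of rank $k$ and $\beta\in\mathbb R^k$ is unknown. Throughout the paper,
$$E(\varepsilon)=0,\qquad \operatorname{cov}(\varepsilon)=\sigma^2I_n,\qquad 0<\sigma<\infty,\qquad m=n-k\ge1. \tag{2}$$
Put $V=(X^TX)^{-1}$. Let $\lambda_1\ge\dots\ge\lambda_k>0$ be its eigenvalues, and let $z_1$ be a unit eigenvector for $\lambda_1$. The least squares (OLS) estimator is $b=VX^TY$. Its error $\delta=b-\beta=VX^T\varepsilon$ and its quadratic risk $L^2$ satisfy
$$E(\delta)=0,\qquad E(\delta\delta^T)=\sigma^2V,\qquad L^2=E\|\delta\|^2=\sigma^2\sum_{i=1}^k\lambda_i. \tag{3}$$
The residual $e=Y-Xb$ is the orthogonal projection of $\varepsilon$ onto the $m$-dimensional space $\ker X^T$. Hence $E\|e\|^2=m\sigma^2$.

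Nearly dependent columns of $X$ make $\lambda_1$, and with it the risk, large. Ridge regression [1] responds by accepting a bias. Gordinsky [2] instead computes two candidates placed symmetrically about $b$, and lets outside information choose between them. The correctly chosen candidate is his *quasi-estimator*. His main theorem, Propositions 1–6 of [2], gives its risk, optimal form, mean and covariance, and its consistency. He returned to the method in [3] under the name *dual estimator*. Of [3] we have consulted only the abstract, so our comparison of proofs is with [2].

The proof in [2] factors expectations into independent pieces. It relies on:

- the matrix criterion for independence of normal quadratic forms;
- the idempotency criterion for $\chi^2$ distributions, with half-normal and $\chi^2$ moment calculations;
- a term-by-term spectral expansion, with a theorem passing from pairwise to mutual independence;
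- an asymptotic formula for ratios of gamma functions.

None of these is used here. Nor do we use the textbook independence of $b$ and $e$, which would be the natural way to abridge that proof. We treat the relevant component of the error and the residual as the two legs of a right triangle. In polar coordinates, the mean product of the legs is the integral of an exact derivative, and this gives the optimal risk. Reflecting one leg then gives the mean and the covariance together.

The tools are classical, and several related ideas should be credited. The polar representation of spherical distributions is standard (cf. [4]). Identity (11) below is of the type found by Bussgang [5] for Gaussian signals. The leading eigenvector and the Gaussian gain $2/\pi$ are familiar from principal points and one-bit quantization (cf. [6], [7], [8]). In those problems the two approximating points are fixed, whereas here their separation is random. Our contribution is the short proof and the extension to spherical errors that comes with it.

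## 2 The quasi-estimator and the proof of its properties

For a unit vector $q\in\mathbb R^k$ and a real constant $c$, the two candidates are $b\pm c\|e\|q$. The quasi-estimator is
$$\tilde b=b-c\,w\,q,\qquad w=\operatorname{sign}(q^T\delta)\,\|e\|, \tag{4}$$
where $\operatorname{sign}(0)=1$. Write $\tilde L^2(c,q)=E\|\tilde b-\beta\|^2$. The first step, as in [2], is to minimize a quadratic in $c$.

**PROPOSITION 1** (cf. [2, Proposition 1]). *Assume (2) and fix $q$. The best constant and the corresponding risk are*
$$\tilde c(q)=\frac{E(|q^T\delta|\,\|e\|)}{m\sigma^2},\qquad \tilde L^2(\tilde c(q),q)=L^2-m\sigma^2\tilde c(q)^2. \tag{5}$$
*This risk is strictly below $L^2$ if and only if $P(q^T\delta\ne0,\ e\ne0)>0$. In particular, the inequality is strict whenever $\varepsilon$ has a density.*

**Proof.** We have $\tilde b-\beta=\delta-cwq$, $\;w\,q^T\delta=|q^T\delta|\,\|e\|$ and $E(w^2)=m\sigma^2$. Therefore
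$$\tilde L^2(c,q)=L^2-2c\,E(|q^T\delta|\,\|e\|)+m\sigma^2c^2, \tag{6}$$
which gives (5). The nonnegative variable $|q^T\delta|\,\|e\|$ has positive mean exactly under the stated condition. As a function of $\varepsilon$, it vanishes only on two proper subspaces of $\mathbb R^n$, and these have Lebesgue measure zero. ∎

*Remark.* In [2] the strict inequality is asserted under (2) alone. Section 3.1 shows that it can fail in that generality.

From now on, call $\varepsilon$ *spherical* if every orthogonal transformation of $\mathbb R^n$ preserves its distribution. Normal errors $N(0,\sigma^2I_n)$ are spherical, since their density depends only on $\|\varepsilon\|$. Define
$$J=\int_0^{\pi/2}\sin^{m-1}\theta\,d\theta,\qquad c_o=\frac{\sqrt{\lambda_1}}{mJ},\qquad \kappa=\frac1{mJ^2}, \tag{7}$$
so that $mc_o^2=\kappa\lambda_1$. Let $\tilde b_o$ be the quasi-estimator (4) with $c=c_o$ and $q=z_1$, and let $\tilde L_o^2$ be its risk.

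**PROPOSITION 2** (cf. [2, Propositions 2 and 3]). *Assume (2) and let $\varepsilon$ be spherical. Then $\tilde b_o$ minimizes the risk over all $c$ and all unit vectors $q$, and*
$$\frac{\tilde L_o^2}{L^2}=1-\kappa\,\frac{\lambda_1}{\sum_{i=1}^k\lambda_i}<1. \tag{8}$$

**Proof.** Given $q$, put
$$a=\frac{XVq}{\sqrt{q^TVq}},\qquad t=a^T\varepsilon,\qquad\text{so that}\qquad q^T\delta=\sqrt{q^TVq}\;t. \tag{9}$$
The vector $a$ has length one and is orthogonal to $\ker X^T$. Thus $ta+e$ is the orthogonal projection of $\varepsilon$ onto a space of dimension $m+1$. It is spherical in that space, because each orthogonal map of the space extends to $\mathbb R^n$.

In polar coordinates about the axis $a$, the pair $(|t|,\|e\|)$ therefore has the distribution of $(\rho\cos\theta,\rho\sin\theta)$. Here $E(\rho^2)=(m+1)\sigma^2$, and $\theta$ is the acute angle between the axis and a uniform direction independent of $\rho$. The directions at angle $\theta$ form two $(m-1)$-spheres of radius $\sin\theta$, so $\theta$ has density $J^{-1}\sin^{m-1}\theta$ on $[0,\pi/2]$. Consequently
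$$E(|t|\,\|e\|)=\frac{\sigma^2}{J}\int_0^{\pi/2}(m+1)\sin^m\theta\,\cos\theta\,d\theta=\frac{\sigma^2}{J}. \tag{10}$$

By (5) and (9), the best constant is $\tilde c(q)=\sqrt{q^TVq}/(mJ)$, with risk $L^2-\kappa\sigma^2q^TVq$. Finally, $q^TVq\le\lambda_1$, with equality at $q=z_1$. ∎

**PROPOSITION 3** (cf. [2, Propositions 4 and 5]). *Assume (2) and let $\varepsilon$ be spherical. Then every quasi-estimator (4) is unbiased, and the covariance matrix of $\tilde b_o$ is*
$$Q=\sigma^2\left(V-\kappa\lambda_1z_1z_1^T\right).$$

**Proof.** In the notation (9), $w=\operatorname{sign}(t)\|e\|$. The reflection $\varepsilon\mapsto\varepsilon-2ta$ preserves the distribution of $\varepsilon$. It reverses $t$ and leaves $e$ and $\varepsilon-ta$ unchanged. Hence it reverses $w$, except on the event $\{t=0,\ e\ne0\}$, which is null because $P(\theta=\pi/2)=0$.

The integrable variables $w$ and $w(\varepsilon-ta)$ thus have the same distributions as their negatives, and so have mean zero. Since $E(wt)=\sigma^2/J$ by (10), this says that
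$$E(w)=0,\qquad E(w\varepsilon)=\frac{\sigma^2}{J}\,a. \tag{11}$$
The first equality gives $E(\tilde b)=\beta$.

Now take $q=z_1$, so that $VX^Ta=\sqrt{\lambda_1}\,z_1$. Multiplying the second equality by $VX^T$ gives $E(w\delta)=m\sigma^2c_oz_1$. Therefore
$$Q=E\big[(\delta-c_owz_1)(\delta-c_owz_1)^T\big]=\sigma^2V-2m\sigma^2c_o^2\,z_1z_1^T+m\sigma^2c_o^2\,z_1z_1^T.$$
This is the stated matrix, because $mc_o^2=\kappa\lambda_1$. ∎

**PROPOSITION 4** (cf. [2, Proposition 6]). *Along any sequence of models satisfying (2), mean-square consistency of $b$ implies mean-square consistency of $\tilde b_o$.*

**Proof.** For spherical errors this is immediate from (8). For other errors, first note that $\kappa<1$. Indeed, $\kappa$ depends only on $m$, and the Cauchy–Schwarz inequality in (10), applied to normal errors, gives $1/J<\sqrt m$. The inequality is strict because $\tan\theta$ is not constant. Dropping the nonpositive middle term of (6), we obtain
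$$\tilde L_o^2\le L^2+\kappa\sigma^2\lambda_1\le2L^2\to0.\qquad ∎$$

This completes the proof of the theorem.

*Remark 1.* To recover the notation of [2], use Euler's beta integral $J=\sqrt\pi\,\Gamma(m/2)/\big(2\Gamma((m+1)/2)\big)$. It turns (7) into
$$c_o=\sqrt{\frac{\lambda_1}{\pi}}\;\frac{\Gamma((m+1)/2)}{\Gamma((m+2)/2)},\qquad \kappa=\frac m\pi\,\frac{\Gamma^2((m+1)/2)}{\Gamma^2((m+2)/2)}.$$
Thus $\tilde b_o$, the ratio (8) and the matrix $Q$ are exactly formulas (17), (19) and (22) of [2]. For $n=10$ and $k=1$ we have $J=35\pi/256$, and (8) is approximately $0.39772$, the theoretical value in Table 1 of that paper.

*Remark 2.* Under the hypotheses of Proposition 3, no linear combination of the coordinates of $\tilde b_o$ has greater variance than the same combination for $b$. The eigenvalues of $Q/\sigma^2$ are $(1-\kappa)\lambda_1,\lambda_2,\dots,\lambda_k$, so $Q$ is positive definite. The first of these need not be the largest, contrary to the wording at (25) in [2].

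*Remark 3.* Unbiasedness needs less symmetry. Suppose only that $\varepsilon$ is integrable, that $-\varepsilon$ has the same distribution as $\varepsilon$, and that $P(q^T\delta=0)=0$. The map $\varepsilon\mapsto-\varepsilon$ then reverses $\tilde b-\beta$ almost surely, so $E(\tilde b)=\beta$. This proves the two remarks that follow Proposition 4 in [2].

## 3 Choosing between the two alternatives

The squared distances from the two candidates to $\beta$ differ by $4|c|\,|q^T\delta|\,\|e\|$, and for $c\ge0$ rule (4) takes the nearer one. The rule involves the unknown $\beta$, which is why the theorem is compatible with the classical optimality of least squares. Two examples mark its limits. Neither is used in the proof.

3.1 *Case study: errors for which the choice gains nothing.*

Let $n=2$, $k=1$, $X=(1,1)^T$ and $q=1$. Let $\varepsilon_1,\varepsilon_2$ be independent, each equal to $\pm1$ with probability $1/2$. Then (2) holds, but
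$$|\delta|\,\|e\|=\frac{|\varepsilon_1+\varepsilon_2|}{2}\cdot\frac{|\varepsilon_1-\varepsilon_2|}{\sqrt2}=0.$$
By (6), the risk is $L^2+c^2\ge L^2$ for every $c$. So the condition in Proposition 1 cannot be dropped.

3.2 *Case study: a choice that is sometimes wrong.*

Let the errors be spherical, and use $c_o$ and $z_1$. Suppose the sign in (4) is reversed with probability $p$, independently of $\varepsilon$. The middle term of (6) is then multiplied by $1-2p$, and the risk becomes
$$L^2-(1-4p)\,\kappa\sigma^2\lambda_1.$$
A gain over least squares remains exactly when $p<1/4$.

## 4 Conclusion

The integral (10) determines the best direction, the best constant and the risk of the quasi-estimator. The reflection identities (11) determine its mean and covariance, and consistency follows by comparing risks. Both steps use only the orthogonal invariance of the errors. Gordinsky's formulas for the normal model are therefore exact for every spherical error distribution with finite positive variance.

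## References

[1] A. E. Hoerl, R. W. Kennard, Ridge regression: biased estimation for nonorthogonal problems, *Technometrics* 12 (1970), 55–67.

[2] A. Gordinsky, Quasi-estimation as a basis for two-stage solving of regression problem, arXiv:1010.0959 (2010).

[3] A. Gordinsky, A dual estimator as a tool for solving regression problems, *Electronic Journal of Statistics* 7 (2013), 2372–2394.

[4] K.-T. Fang, S. Kotz, K. W. Ng, *Symmetric Multivariate and Related Distributions*, Chapman and Hall, 1990.

[5] J. J. Bussgang, Crosscorrelation functions of amplitude-distorted Gaussian signals, Technical Report 216, MIT Research Laboratory of Electronics, 1952.

[6] T. Tarpey, L. Li, B. D. Flury, Principal points and self-consistent points of elliptical distributions, *Annals of Statistics* 23 (1995), 103–112.

[7] A. Magnani, A. Ghosh, R. M. Gray, Optimal one-bit quantization, *Data Compression Conference* (2005), 270–278.

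[8] S. Bhadane, A. B. Wagner, On one-bit quantization, arXiv:2202.05292 (2022).
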